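\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=cyan]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Spectral Theorem for\\
Representation Dynamics under TD-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When TD-learning is run end to end, it changes the state representation along with the value predictions. Tang and Munos showed that for symmetric transitions and isotropic rewards, the two time-scale dynamics strictly improves a PCA trace objective whenever the representation moves. In this work, we ask: what is the simplest reason for this improvement? We prove their theorem at full strength in two displayed lines, without solving for the TD fixed point. At the fixed point, predictions and errors are orthogonal. This makes the derivative of the objective an inner product of two Gram matrices, one of the predictions and one of the errors. The same calculation also handles approximately isotropic rewards and a class of reversible problems.
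\end{abstract}

\section{Introduction}

Temporal difference (TD) learning \citep{sutton1988} estimates value functions by bootstrapping from its own predictions. In deep reinforcement learning, the same updates also train the state representation. A basic model of this process writes the prediction as a product $\Phi w$ and lets TD-learning update both the representation $\Phi$ and the weight $w$ \citep{lyle2021}.

\citet{tang2023td} proved two theorems about this model. The first says that on reversible chains, the dynamics is gradient descent on a value error; it is an application of the chain rule. The second is their main result on the representation itself, and we call it the \emph{spectral theorem}. It says that for a symmetric transition matrix $P$ and isotropic rewards, the two time-scale dynamics increases
\begin{align*}
    f(\Phi)=\Tr\left(\Phi^T(I-\gamma P)^{-1}\Phi\right).
\end{align*}
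Among matrices with orthonormal columns, the top eigenvectors of $P$ maximize $f$, so the theorem ties TD-learning to PCA. The update is not the Euclidean gradient of $f$, and the original proof finds the sign of $df/dt$ by eliminating $w$ and factoring the resulting non-linear expression in $\Phi$. Can the sign be seen directly?

We show that it can, if one works with the prediction and its error in place of the parameters. Our contributions are as follows.

\paragraph{A short proof of the spectral theorem.}
Up to a positive constant, $df/dt$ is the inner product of the prediction with its error. The TD fixed point equation turns this inner product into a sum of squares, which gives monotonicity and strictness together (Section~\ref{sec:proof}). The argument needs no formula for $w$ and no projection matrix. It never inverts or factors a matrix that depends on $\Phi$.

\paragraph{Weaker conditions on the rewards.}
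Isotropy enters in a single equality, so it is easy to relax. We bound the effect of approximate isotropy, and give a monotone trace objective for a class of reversible problems (Section~\ref{sec:rewards}). The main proof does not depend on these extensions.

\section{Background}\label{sec:background}

We use the setting of \citet{tang2023td}, with the fixed policy omitted from the notation. There are $n$ states, a transition matrix $P\in\mathbb{R}^{n\times n}$ and a discount $\gamma\in[0,1)$. States are sampled from a stationary distribution $d>0$ of $P$, and $D=\operatorname{diag}(d)$. The columns of $R\in\mathbb{R}^{n\times h}$ are $h$ reward functions. We write
\begin{align*}
    B\coloneqq I-\gamma P,\qquad V\coloneqq B^{-1}R,
\end{align*}
so that the columns of $V$ are the value functions. A dot denotes a time derivative, and $\norm{\cdot}$ is the Frobenius norm.

\subsection{End-to-end linear TD-learning}

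A representation $\Phi\in\mathbb{R}^{n\times k}$ with $k\leq n$ and a weight $w\in\mathbb{R}^{k\times h}$ determine the \emph{prediction} and the \emph{error},
\begin{align*}
    U\coloneqq \Phi w,\qquad \Delta\coloneqq V-U.
\end{align*}
The expected TD error is $R+\gamma PU-U=B\Delta$. With learning rates $\eta_w,\eta_\Phi>0$, end-to-end linear TD is the ODE
\begin{align}
    \dot w=\eta_w\,\Phi^TDB\Delta,\qquad
    \dot\Phi=\eta_\Phi\,DB\Delta\,w^T. \label{eq:joint}
\end{align}

\subsection{Two time-scale dynamics}

In the two time-scale dynamics, the weight is kept at the TD fixed point of the current representation:
\begin{align}
    \Phi^TDB\Delta=0,\qquad
    \dot\Phi=\eta_\Phi\,DB\Delta\,w^T. \label{eq:two}
\end{align}
This system is defined for $\Phi$ of rank $k$. The following known facts \citep{tsitsiklis1996,tang2023sp,tang2023td} confirm that it is well posed. We reprove them in Appendix~\ref{app:proofs}.

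\begin{restatable}{lemma}{lemmaposed}\label{lem:posed}
If $\Phi$ has rank $k$, the first equation in \eqref{eq:two} determines $w$ uniquely. From any initial representation of rank $k$, the solution of \eqref{eq:two} exists for all $t\geq0$ and keeps $\Phi^T\Phi$ constant. In particular, the rank stays equal to $k$.
\end{restatable}

\section{Value error of end-to-end linear TD}

For completeness, we begin with the first of the two theorems. Its proof is the chain rule argument of \citet{ollivier2018} and \citet{tang2023td}, and we claim nothing new for it. Define $E(\Phi,w)\coloneqq\frac12\Tr(\Delta^TDB\Delta)$.

\begin{theorem}[{\citealp[Section~4]{tang2023td}}]\label{thm:value}
If $DP=P^TD$, then \eqref{eq:joint} reads $\dot w=-\eta_w\partial_wE$ and $\dot\Phi=-\eta_\Phi\partial_\Phi E$. Hence $\dot E\leq0$, with strict inequality unless $\dot w$ and $\dot\Phi$ both vanish.
\end{theorem}

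\begin{proof}
Since $DB$ is symmetric, $\partial_UE=-DB\Delta$. As $U=\Phi w$, we get $\partial_wE=-\Phi^TDB\Delta$ and $\partial_\Phi E=-DB\Delta w^T$. This is the first claim, and it gives $\dot E=-\norm{\dot w}^2/\eta_w-\norm{\dot\Phi}^2/\eta_\Phi$.
\end{proof}

\section{Representations of end-to-end linear TD}

We now turn to the trace objective $f(\Phi)=\Tr(\Phi^TB^{-1}\Phi)$. For symmetric $P$ we take the uniform stationary distribution $D=I/n$, as the original proof does, and we set $c\coloneqq\eta_\Phi/n$.

\subsection{Why the trace objective improves}\label{sec:proof}

\begin{theorem}[{\citealp[Section~5.3]{tang2023td}}]\label{thm:spectral}
Let $P$ be symmetric and let $RR^T=I$. Along the dynamics \eqref{eq:two} we have $\dot f\geq0$, and $\dot f>0$ whenever $\dot\Phi\neq0$.
\end{theorem}

\begin{proof}
The eigenvalues of $P$ lie in $[-1,1]$, so $B$ is symmetric positive definite. Multiplying the fixed point equation in \eqref{eq:two} on the left by $w^T$ gives $U^TB\Delta=0$. Since $R=BU+B\Delta$, it follows that
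\begin{align}
    U^TR=U^TBU,\qquad R^T\Delta=\Delta^TB\Delta. \label{eq:gram}
\end{align}
From $\dot\Phi=cB\Delta w^T$ we have $\dot f=2\Tr(\Phi^TB^{-1}\dot\Phi)=2c\Tr(U^T\Delta)$. Inserting $I=RR^T$ and using \eqref{eq:gram},
\begin{align}
    \frac{\dot f}{2c}
    =\Tr\left(U^TR\,R^T\Delta\right)
    =\Tr\left((U^TBU)(\Delta^TB\Delta)\right)
    =\norm{B^{1/2}\Delta U^TB^{1/2}}^2\geq0. \label{eq:main}
\end{align}
If $\dot f=0$, then $\Delta U^T=0$, so $\dot\Phi\Phi^T=cB\Delta U^T=0$. As $\Phi$ has rank $k$, this forces $\dot\Phi=0$.
\end{proof}

\paragraph{Reading the identity.}
The fixed point splits the values as $V=U+\Delta$, with the two parts orthogonal in the inner product defined by $B$. Pairing either part with the rewards $R=BV$ therefore returns the Gram matrix of that part. Isotropy lets us compute $\Tr(U^T\Delta)$ through these pairings, and two Gram matrices have a non-negative inner product. The trace of the second Gram matrix is $2nE$. Thus the matrix that measures the error in Theorem~\ref{thm:value} also drives the improvement in Theorem~\ref{thm:spectral}.

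\paragraph{Remarks on the statement.}
The proof allows any $k\leq n$, rectangular $R$, repeated eigenvalues and any initialization of rank $k$, orthonormal or not. The original statement has the word ``non-increasing'' next to $df/dt\geq0$; the inequality is what is proved and used there. The choice $D=I/n$ is forced when $P$ is irreducible. For reducible $P$ it cannot be dropped, as Appendix~\ref{app:uniform} shows.

\subsection{Relaxing the condition on the rewards}\label{sec:rewards}

Randomly sampled rewards are in general only approximately isotropic. In that case \eqref{eq:main} acquires one extra term, which is easy to bound.

\begin{restatable}{proposition}{propapprox}\label{prop:approx}
Let $P$ be symmetric and let $R$ be arbitrary. Put $\varepsilon=\norm{RR^T-I}$ and $s=\norm{\Delta U^T}$. Along \eqref{eq:two},
\begin{align*}
    \dot f\;\geq\;2c\,s\left((1-\gamma)^2s-\varepsilon\right)
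    \;\geq\;-\frac{c\,\varepsilon^2}{2(1-\gamma)^2}.
\end{align*}
\end{restatable}

So the objective still improves while $s>\varepsilon/(1-\gamma)^2$, and its rate of decrease is never worse than second order in $\varepsilon$. If the entries of $R$ are independent $\mathcal{N}(0,1/h)$ variables, then $RR^T$ has mean $I$, with variance $2/h$ on the diagonal and $1/h$ off it. Hence $\mathbb{E}[\varepsilon^2]=n(n+1)/h$. This bound is useful for large $h$; it does not explain the good behavior that \citet{tang2023td} observed with few rewards.

Alternatively, one can keep exact monotonicity and let the objective depend on the rewards.

\begin{restatable}{proposition}{propreversible}\label{prop:reversible}
Let $DP=P^TD$, and suppose that $K\coloneqq B^{-1}RR^TD$ is symmetric. Along \eqref{eq:two}, the objective $F(\Phi)\coloneqq\Tr(\Phi^TK\Phi)$ satisfies $\dot F\geq0$, and $\dot F>0$ whenever $\dot\Phi\neq0$.
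\end{restatable}

The hypothesis holds on every reversible chain if $RR^T=D^{-2}$, since then $K=(DB)^{-1}$. For symmetric $P$, it holds whenever $RR^T$ commutes with $P$.

\section{Discussion on related work}

\paragraph{The original proof.}
Theorem~\ref{thm:spectral} and its objective are due to \citet{tang2023td}, whose proof is the only earlier one we know. With $A=DB$, they substitute $w=(\Phi^TA\Phi)^{-1}\Phi^TAV$ into the dynamics to obtain
\begin{align*}
    \dot\Phi=\eta_\Phi\left(I-A\Phi(\Phi^TA\Phi)^{-1}\Phi^T\right)
    AVV^TA\Phi\,(\Phi^TA\Phi)^{-1}.
\end{align*}
They then evaluate $VV^T$, factor $(\Phi^TA\Phi)^{-1}=LL^T$, and conjugate the oblique projection by $A^{1/2}$ to make it orthogonal. This gives the sign of $\dot f$. For strictness, they rewrite $\dot\Phi$ in terms of the new factors. In our proof, the two equalities in \eqref{eq:gram} replace the closed form, both projections and the factor $L$. We retain only the square root of the constant matrix $B$, to display a sum of squares.

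\paragraph{Galerkin and Nystr\"om approximations.}
The orthogonality $U^TB\Delta=0$ is the classical Galerkin condition, whose role in TD-learning is well known \citep{scherrer2010,bertsekas2011}. When $R=I$, the prediction $U$ is the Nystr\"om approximation of $B^{-1}$ with test matrix $B\Phi$. In that case, \eqref{eq:gram} expresses the standard fact that such an approximation and its residual are both positive semidefinite \citep[see, e.g.,][]{epperly2025}. Our contribution is the observation that $\dot f/(2c)$ is exactly the inner product of these two matrices.

\paragraph{Other analyses of TD representations.}
\citet{lyle2021} analyze the dynamics in a regime where the weights are effectively frozen. \citet{lelan2023} study \eqref{eq:two} through its critical points and their stability. They show that full rank critical points span invariant subspaces of the matrix $K$ that appears in Proposition~\ref{prop:reversible}. More recently, \citet{li2026} give finite-sample guarantees for feature learning by ReLU critics on a constructed family of environments. These results address questions other than the monotonicity of $f$.

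\paragraph{Self-predictive learning.}
The use of a trace objective together with a conserved $\Phi^T\Phi$ goes back, in this line of work, to \citet{tang2023sp}. We follow their conservation argument in Lemma~\ref{lem:posed}. \citet{khetarpal2024} extend their analysis to action-conditional predictions, and \citet{voelcker2024} study self-prediction combined with TD-learning. The self-predictive flows and their trace objectives differ from those considered here.

\section{Conclusion}

The spectral theorem of Tang and Munos follows from the orthogonality of TD predictions and their errors, which makes the derivative of the trace objective a sum of squares. The same calculation tolerates approximately isotropic rewards and extends to a class of reversible problems. Like the original theorem, it establishes monotone improvement and does not assert convergence to the top eigenspace. Whether a comparable identity exists without reversibility is a question we leave open.

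\begin{thebibliography}{13}

\bibitem[Bertsekas(2011)]{bertsekas2011}
Dimitri P. Bertsekas.
\newblock Temporal difference methods for general projected equations.
\newblock \emph{IEEE Transactions on Automatic Control}, 56(9), 2011.

\bibitem[Epperly(2025)]{epperly2025}
Ethan N. Epperly.
\newblock Make the most of what you have: Resource-efficient randomized algorithms for matrix computations.
\newblock arXiv:2512.15929, 2025.

\bibitem[Khetarpal et~al.(2024)]{khetarpal2024}
Khimya Khetarpal, Zhaohan Daniel Guo, Bernardo Avila Pires, Yunhao Tang, et~al.
\newblock A unifying framework for action-conditional self-predictive reinforcement learning.
\newblock arXiv:2406.02035, 2024.

\bibitem[Le~Lan et~al.(2023)]{lelan2023}
Charline Le~Lan, Stephen Tu, Mark Rowland, Anna Harutyunyan, Rishabh Agarwal, Marc G. Bellemare, and Will Dabney.
\newblock Bootstrapped representations in reinforcement learning.
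\newblock In \emph{ICML}, 2023. arXiv:2306.10171.

\bibitem[Li et~al.(2026)]{li2026}
Shangzhe Li, Dechen Zhang, Difan Zou, and Weitong Zhang.
\newblock On the feature evolution of temporal difference learning.
\newblock arXiv:2611.04158, 2026.

\bibitem[Lyle et~al.(2021)]{lyle2021}
Clare Lyle, Mark Rowland, Georg Ostrovski, and Will Dabney.
\newblock On the effect of auxiliary tasks on representation dynamics.
\newblock In \emph{AISTATS}, 2021. arXiv:2102.13089.

\bibitem[Ollivier(2018)]{ollivier2018}
Yann Ollivier.
\newblock Approximate temporal difference learning is a gradient descent for reversible policies.
\newblock arXiv:1805.00869, 2018.

\bibitem[Scherrer(2010)]{scherrer2010}
Bruno Scherrer.
\newblock Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view.
\newblock In \emph{ICML}, 2010. arXiv:1011.4362.

\bibitem[Sutton(1988)]{sutton1988}
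Richard S. Sutton.
\newblock Learning to predict by the methods of temporal differences.
\newblock \emph{Machine Learning}, 3(1):9--44, 1988.

\bibitem[Tang and Munos(2023)]{tang2023td}
Yunhao Tang and R\'emi Munos.
\newblock Towards a better understanding of representation dynamics under TD-learning.
\newblock In \emph{ICML}, 2023. arXiv:2305.18491.

\bibitem[Tang et~al.(2022)]{tang2023sp}
Yunhao Tang, Zhaohan Daniel Guo, Pierre Harvey Richemond, Bernardo \'Avila Pires, et~al.
\newblock Understanding self-predictive learning for reinforcement learning.
\newblock arXiv:2212.03319, 2022.

\bibitem[Tsitsiklis and Van~Roy(1996)]{tsitsiklis1996}
John Tsitsiklis and Benjamin Van~Roy.
\newblock Analysis of temporal-difference learning with function approximation.
\newblock In \emph{Advances in Neural Information Processing Systems}, 9, 1996.

\bibitem[Voelcker et~al.(2024)]{voelcker2024}
Claas Voelcker, Tyler Kastner, Igor Gilitschenski, and Amir-massoud Farahmand.
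\newblock When does self-prediction help? Understanding auxiliary tasks in reinforcement learning.
\newblock arXiv:2406.17718, 2024.

\end{thebibliography}

\appendix

\section{Remaining proofs}\label{app:proofs}

\lemmaposed*
\begin{proof}
For $v\in\mathbb{R}^n$, stationarity of $d$ gives
\begin{align*}
    v^TDPv\leq\tfrac12\sum_{x,y}d_xP_{xy}\left(v_x^2+v_y^2\right)=v^TDv.
\end{align*}
Hence $v^TDBv>0$ for $v\neq0$, and $\Phi^TDB\Phi$ is invertible when $\Phi$ has rank $k$. The first equation in \eqref{eq:two} is $(\Phi^TDB\Phi)w=\Phi^TDR$. It therefore determines $w$ as a smooth function on the open set of rank $k$ matrices, and the ODE has a unique local solution there.

Along this solution, $\Phi^T\dot\Phi=\eta_\Phi(\Phi^TDB\Delta)w^T=0$, so $\Phi^T\Phi$ is constant. The solution thus stays in a compact set of rank $k$ matrices and extends to all $t\geq0$.
\end{proof}

\propapprox*
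\begin{proof}
In the proof of Theorem~\ref{thm:spectral}, isotropy was used only for the first equality of \eqref{eq:main}. Writing $I=RR^T+(I-RR^T)$ at that step gives
\begin{align*}
    \frac{\dot f}{2c}=\norm{B^{1/2}\Delta U^TB^{1/2}}^2
    +\Tr\left((I-RR^T)\Delta U^T\right).
\end{align*}
The first term is at least $(1-\gamma)^2s^2$, because the eigenvalues of $B$ are at least $1-\gamma$. The second is at least $-\varepsilon s$ by the Cauchy--Schwarz inequality. This proves the first bound. Minimizing it over $s$ proves the second.
\end{proof}

\propreversible*
\begin{proof}
The matrix $A=DB$ is symmetric, and it is positive definite by the proof of Lemma~\ref{lem:posed}. Since $AV=DR$, we have $K=VV^TA$. The dynamics gives $U^TA\Delta=0$ and $\dot\Phi=\eta_\Phi A\Delta w^T$. Using the symmetry of $K$ and then $V=U+\Delta$,
\begin{align*}
    \frac{\dot F}{2\eta_\Phi}
    =\frac{\Tr(\dot\Phi^TK\Phi)}{\eta_\Phi}
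    &=\Tr\left((\Delta^TAV)(V^TAU)\right)\\
    &=\Tr\left((\Delta^TA\Delta)(U^TAU)\right)
    =\norm{A^{1/2}\Delta U^TA^{1/2}}^2.
\end{align*}
If this vanishes, then $\dot\Phi\Phi^T=\eta_\Phi A\Delta U^T=0$, and so $\dot\Phi=0$.
\end{proof}

\section{The choice of stationary distribution}\label{app:uniform}

A reducible symmetric chain also has non-uniform stationary distributions, and for these the conclusion of Theorem~\ref{thm:spectral} can fail. Take $P=R=I_{2\times2}$ and $d=(2/3,1/3)^T$. Then $f=\norm{\Phi}^2/(1-\gamma)$ is constant by Lemma~\ref{lem:posed}. At $\Phi=(1,1)^T$, however, the fixed point is $w=d^T/(1-\gamma)$, and
\begin{align*}
    \dot\Phi=\frac{2\eta_\Phi}{27(1-\gamma)}\,(1,-1)^T\neq0.
\end{align*}

\end{document}
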